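\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\EP}{\mathcal{E}}
\newcommand{\oW}{\overline{W}}

\title{A Short Proof of the Power Lower Bound for Caching Correlated Contents over Gaussian Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server delivers files, correlated through shared subfiles, over a Gaussian broadcast channel (BC) to users with equal-size caches. Yang, Hassanzadeh, G\"und\"uz and Erkip bounded the required transmit power from below, assuming uncoded cache placement. A short proof of their bound is given. It considers one demand vector, applies Fano's inequality and the entropy power inequality once per user, and sums the results. The proof holds for coded placement as well. Short derivations of the two accompanying upper bounds are also included. It follows that the coded placement scheme of Yang et al.\ is optimal among all schemes for sufficiently small caches, provided that the channel strengths are distinct and the subfile rates are positive.
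\end{abstract}

\section{Introduction}

In \textit{coded caching} \cite{MAN}, users fill their memories before their demands are known, so that one transmission can later serve several of them. Over a noisy channel, the gain can be measured in transmit power. Yang, Hassanzadeh, G\"und\"uz and Erkip \cite{YHGE} studied this gain for a Gaussian broadcast channel (BC) and a library in which each subset of the files shares a subfile. Our main subject is their lower bound on the power under uncoded placement \cite[Theorem~1]{YHGE}.

The correlation model comes from \cite{YG}, where the link is error-free; sharper results for that link are given in \cite{WTJC}. For independent files and a degraded BC, converses that allow coded placement appear in \cite{SWY,JLEC}, and the minimum power under uncoded placement is bounded in \cite{AG}.

The proof in \cite{YHGE} begins with a single-letter bound involving a chain of auxiliary random variables, whose derivation is referred to \cite{SWY}. This bound is evaluated through the capacity region of the Gaussian BC. It is then averaged over demand vectors, using a convexity result from \cite{AG}. Finally, the averaged cache terms are estimated by partitioning the demand vectors into groups.

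We replace these steps by one telescoping sum for one demand vector. The idea is to keep the joint uncertainty of the first $k$ files, given the first $k$ caches, as a single quantity, and to add to it the conditional entropy of the channel output. No rate is assigned to any individual user. Besides elementary properties of entropy, we use only the entropy power inequality (EPI), on which the earlier proof also depends through the capacity region. The Appendix proves the case of the EPI that we need. Since the caches enter only through their sizes, the assumption of uncoded placement is removed.

Several ingredients are known. The use of the EPI in a BC converse is due to Bergmans \cite{Bergmans}. The closest argument to ours is that of Tian, Diggavi and Shamai \cite[Sec.~IV-B]{TDS}, who bound a sum of exponentials, weighted by differences of noise variances, in a source broadcast problem without caches. Revealing the files and caches of weaker users to stronger ones is standard \cite{SWY,AG}, and our count of cached bits is the cut-set count of \cite{MAN}. Our contribution is to combine these ideas through Lemma~\ref{lem:step}, and to observe that nothing more is needed.

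Section~\ref{sec:model} describes the model, and Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:sup} and~\ref{sec:piggy}, which that proof does not use, derive the two upper bounds of \cite{YHGE} and identify cases of equality. Section~\ref{sec:conc} concludes.

\textit{Notations:} We write $[i:j]=\{i,\dots,j\}$, $[q]=[1:\lceil q\rceil]$ and $A^k=(A_1,\dots,A_k)$, with $A^0$ empty. Entropy and differential entropy are denoted by $H$ and $\hd$, and logarithms are to base $2$. We set $\binom{j}{i}=0$ for $i>j$, and $\mathbf 1\{\cdot\}$ is the indicator function.

\section{System Model}\label{sec:model}

We use the model of \cite{YHGE}. For each nonempty $\mathcal S\subseteq[N]$ there is a subfile $\oW_{\mathcal S}$, uniform on $[2^{nR_{|\mathcal S|}}]$, and the subfiles are independent. File $i\in[N]$ is $W_i=\{\oW_{\mathcal S}:i\in\mathcal S\}$. The part of $W_k$ that belongs to no earlier file is $V_k\triangleq\{\oW_{\mathcal S}:\min\mathcal S=k\}$, of rate
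\begin{equation*}
\lambda_k\triangleq\sum_{\ell=0}^{N-k}\binom{N-k}{\ell}R_{\ell+1},
\end{equation*}
with $\lambda_k=0$ for $k>N$. Thus $\lambda_k$ is nonincreasing in $k$, and
\begin{equation}\label{eq:files}
H(W^k)\ge n(\lambda_1+\dots+\lambda_k),\qquad k\in[N].
\end{equation}

In the \textit{placement phase}, user $k\in[K]$ stores $Z_k\in[2^{nM}]$, an arbitrary function of the library. In the \textit{delivery phase}, a demand vector $\mathbf d\in[N]^K$ is announced. The server sends $X\in\mathbb R^n$, a function of $\mathbf d$ and the library, with $\|X\|^2\le nP$. User $k$ receives $h_kX$ plus standard Gaussian noise, and estimates $W_{d_k}$ from this signal, $Z_k$ and $\mathbf d$. The gains are known to all parties and satisfy $0<h_1^2\le\dots\le h_K^2$.

\begin{Definition}
The memory-power function $P^*(M)$ is the infimum of those $P$ for which some sequence of codes has vanishing error probability as $n\to\infty$, for every user and every demand vector.
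\end{Definition}

Put $\nu_k\triangleq 1/h_k^2$ for $k\in[K]$, and $\nu_{K+1}\triangleq0$. For $\boldsymbol\rho=(\rho_1,\dots,\rho_K)$, define
\begin{equation}\label{eq:Q}
Q(\boldsymbol\rho)\triangleq\sum_{k=1}^K\nu_k\big(2^{2\rho_k}-1\big)\prod_{j<k}2^{2\rho_j}
=\sum_{k=1}^K(\nu_k-\nu_{k+1})\,2^{2(\rho_1+\dots+\rho_k)}-\nu_1,
\end{equation}
where the second form is obtained by summation by parts.

Let $Y(\nu)\triangleq X+\sqrt\nu\,G$, where $G$ is a standard Gaussian vector independent of the library. After division by $h_k$, user $k$ observes the channel $X\mapsto Y(\nu_k)$. For a function $T$ of the library, the conditional \textit{entropy power} of the output is
\begin{equation*}
\EP(\nu|T)\triangleq\frac{1}{2\pi e}\,2^{\frac2n\hd(Y(\nu)|T)}\quad\text{for }\nu>0,\qquad \EP(0|T)\triangleq0 .
\end{equation*}
These entropies are finite because $X$ takes finitely many values. We need the EPI \cite{Stam} with one Gaussian summand, in the following form.

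\begin{Proposition}\label{prop:epi}
If $\nu\ge\nu'\ge0$, then $\EP(\nu|T)\ge\EP(\nu'|T)+\nu-\nu'$.
\end{Proposition}

\section{Lower Bound}\label{sec:lower}

The following lemma takes us from one user to the next.

\begin{Lemma}\label{lem:step}
Let $Y=Y(\nu)$ with $\nu>0$, and put $J_k\triangleq H(W^k|Z^k)+\hd(Y|W^k,Z^k)$. For $1\le k\le\min\{N,K\}$,
\begin{equation*}
J_k\le J_{k-1}+H(W_k|Y,Z_k).
\end{equation*}
\end{Lemma}

\begin{proof}
By the chain rule, and since conditioning reduces entropy,
\begin{align*}
J_k&=\hd(Y|Z^k)+H(W^k|Y,Z^k)\\
&\le\hd(Y|Z^{k-1})+H(W^{k-1}|Y,Z^{k-1})+H(W_k|Y,Z_k)
=J_{k-1}+H(W_k|Y,Z_k).\qedhere
\end{align*}
\end{proof}

\begin{Theorem}\label{thm:lower}
For the model of Section~\ref{sec:model}, with any $M\ge0$ and with coded or uncoded placement,
\begin{equation*}
P^*(M)\ge P_{LB}(M)\triangleq\sum_{k=1}^{\min\{N,K\}}\frac{2^{2\tilde\rho_k}-1}{h_k^2}\prod_{j=1}^{k-1}2^{2\tilde\rho_j},
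\qquad\tilde\rho_k\triangleq\max\{\lambda_k-M,0\}.
\end{equation*}
\end{Theorem}

\begin{proof}
The users with $\tilde\rho_k=0$ form a final segment of $[K]$ and contribute nothing to $P_{LB}(M)$. Deleting them cannot increase $P^*(M)$, and the claim is trivial if no user remains. We may therefore assume that $\tilde\rho_k=\lambda_k-M>0$ for all $k\in[K]$. In particular, $K\le N$.

Take a sequence of codes of power $P$ with vanishing error probability, and fix the demands $d_k=k$. By Fano's inequality, $H(W_k|Y(\nu_k),Z_k)\le n\epsilon_n$ for all $k$, where $\epsilon_n\to0$. For $k\in[0:K]$, put
\begin{equation*}
s_k\triangleq\tfrac1nH(W^k|Z^k)-k\epsilon_n,\qquad
\Phi_k(\nu)\triangleq2^{2s_k}\,\EP(\nu|W^k,Z^k).
\end{equation*}
Lemma~\ref{lem:step} with $\nu=\nu_k$, followed by Proposition~\ref{prop:epi}, gives
\begin{equation*}
\Phi_{k-1}(\nu_k)\;\ge\;\Phi_k(\nu_k)\;\ge\;\Phi_k(\nu_{k+1})+(\nu_k-\nu_{k+1})\,2^{2s_k}.
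\end{equation*}
Sum over $k\in[K]$. We have $\Phi_K(0)=0$, and $\Phi_0(\nu_1)\le P+\nu_1$ because the Gaussian law maximizes entropy for a given second moment. Hence
\begin{equation}\label{eq:main}
P+\nu_1\ge\sum_{k=1}^K(\nu_k-\nu_{k+1})\,2^{2s_k}.
\end{equation}
By \eqref{eq:files} and the cache size,
\begin{equation*}
s_k\ge\tfrac1n\big(H(W^k)-H(Z^k)\big)-k\epsilon_n\ge\tilde\rho_1+\dots+\tilde\rho_k-o(1).
\end{equation*}
The weights in \eqref{eq:main} are nonnegative. Letting $n\to\infty$ and using \eqref{eq:Q}, we obtain $P\ge Q(\tilde{\boldsymbol\rho})=P_{LB}(M)$.
\end{proof}

\begin{Remark}
For a fixed demand vector, a single cache term $I(W_k;Z^k|W^{k-1})$ can be as large as $nkM$. The averaging in \cite{YHGE} serves to bring each such term down to $nM$. By \eqref{eq:Q}, however, the power is a nondecreasing function of the partial sums of the rates, and for these $H(Z^k)\le k(nM+1)$ is enough.
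\end{Remark}

\section{Cache-Aided Superposition Coding}\label{sec:sup}

We turn to the upper bounds, and write $N_e\triangleq\min\{N,K\}$. Both use superposition coding \cite{Cover} with independent Gaussian codebooks of powers $P_1,\dots,P_K$. Suppose that a user with noise variance $\nu$ has decoded the first $k-1$ layers, and knows that the message of layer $k$ lies in a set of size $2^{n\rho}$ that does not depend on the codebooks. Treating later layers as noise, it decodes this message reliably if
\begin{equation}\label{eq:decode}
P_k>(2^{2\rho}-1)\Big(\nu+\sum_{j>k}P_j\Big).
\end{equation}
This random coding bound holds for any joint law of the messages. Solving the recursion \eqref{eq:decode} with $(\rho,\nu)=(\rho_k,\nu_k)$ shows that any power above $Q(\boldsymbol\rho)$ carries layers of rates $\rho_1,\dots,\rho_K$, with user $k$ decoding the first $k$. We ignore the rounding of lengths, since $O(1)$ leftover bits per subfile can be sent in the first layer.

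This section keeps the placement of \cite[Sec.~IV]{YHGE}, and replaces its grouping algorithm by symmetrization.

\subsection{Placement Phase}

Choose $t_1,\dots,t_N\in[0,K]$ with
\begin{equation}\label{eq:alloc}
\sum_{\ell=1}^N\binom N\ell\frac{t_\ell}{K}R_\ell\le M.
\end{equation}
If $t=t_\ell$ is an integer, split each $\oW_{\mathcal S}$ with $|\mathcal S|=\ell$ into equal packets indexed by the $t$-subsets of $[K]$. Each user stores the packets whose index contains that user \cite{MAN}. We call any string stored in this pattern a \textit{$t$-item}. If $t_\ell$ is not an integer, split the subfile into a $\lfloor t_\ell\rfloor$-item and a $(\lfloor t_\ell\rfloor+1)$-item, the latter holding a fraction $t_\ell-\lfloor t_\ell\rfloor$ of the bits. By \eqref{eq:alloc}, the cache constraint is met.

Put $\gamma_k(t)\triangleq\binom{K-k}{t}/\binom Kt$ for $t\in[0:K]$, and interpolate linearly between integers.

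\subsection{Delivery Phase}

The next lemma is a layered form of the scheme of \cite{YMA}; compare \cite{AG}. The cancellation in its proof is that of \cite[Lemma~1]{YMA}.

\begin{Lemma}\label{lem:round}
Suppose that each user requests one $t$-item of rate $a$, and that at most $q\le K$ distinct items are requested. Then layers of rates $a\gamma_k(t)\mathbf 1\{k\le q\}$, $k\in[K]$, suffice, with user $k$ using only the first $k$ layers.
\end{Lemma}

\begin{proof}
Let $F_j$ be the item requested by user $j$. For $\mathcal U\subseteq[K]$ of size $t+1$, put $C_{\mathcal U}=\bigoplus_{j\in\mathcal U}F_{j,\mathcal U\setminus\{j\}}$. User $k$ recovers $F_k$ from its cache and the $C_{\mathcal U}$ with $k\in\mathcal U$. The number of sets $\mathcal U$ meeting a given $k$-set is $b_k=\sum_{j\le k}\binom{K-j}{t}$.

Choose one user, a \textit{leader}, for each requested item. Suppose that $\mathcal U$ has no leader, and let $\mathcal U'$ be its union with the leaders. Add up $C_{\mathcal U'\setminus\mathcal T}$ over all $\mathcal T\subseteq\mathcal U'$ containing exactly one user for each item. The sum is zero: the packet indexed by $(\mathcal T,j)$ cancels the one obtained by exchanging $j$ with the member of $\mathcal T$ that requests the same item. Thus $C_{\mathcal U}$ is a sum of coded packets whose index sets contain a leader, and the span of all the $C_{\mathcal U}$ has dimension at most $b_q$.

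List the $C_{\mathcal U}$ in increasing order of $\min\mathcal U$, omitting any that is a linear combination of earlier ones. User $k$ needs at most the first $\min\{b_k,b_q\}$ entries. Cut the list, padded with zeros if necessary, into consecutive layers of $\binom{K-k}{t}$ entries, $k\in[q]$.
\end{proof}

\subsection{Achievable Transmit Power}

\begin{Theorem}\label{thm:sup}
For any $t_1,\dots,t_N\in[0,K]$ satisfying \eqref{eq:alloc}, we have $P^*(M)\le Q(\hat{\boldsymbol\rho})$, where
\begin{equation*}
\hat\rho_k\triangleq\sum_{\ell=1}^N\sum_{r=1}^{\min\{\ell,N_e\}}\binom{N-N_e}{\ell-r}\binom{N_e-1}{r-1}R_\ell\,\gamma_k(t_\ell)\,\mathbf 1\{k\le\lceil N_e/r\rceil\}.
\end{equation*}
\end{Theorem}

\begin{proof}
We may take each $t_\ell$ to be an integer, since the two items of a subfile can be delivered separately and their rates added. Choose $\mathcal D\subseteq[N]$ of size $N_e$ containing all the demands. Fix $\ell$, $r$ and a set $\mathcal B\subseteq[N]\setminus\mathcal D$ of size $\ell-r$. We deliver the subfiles $\oW_{\mathcal A\cup\mathcal B}$, where $\mathcal A$ ranges over the $r$-subsets of $\mathcal D$.

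Cover $\mathcal D$ by $q=\lceil N_e/r\rceil$ subsets of size $r$, and let $\mathcal A_i$ be one of them containing $i$. Put $g=\binom{N_e-1}{r-1}$. As $\sigma$ ranges over the permutations of $\mathcal D$, the set $\mathcal A_i^\sigma\triangleq\sigma^{-1}(\mathcal A_{\sigma(i)})$ equals each of the $g$ possible $r$-subsets containing $i$ exactly $p=N_e!/g$ times. This is because the permutations fixing $i$ act transitively on those subsets.

Encode every packet with a Reed--Solomon code of length $N_e!$ and dimension $p$, with positions indexed by $\sigma$. The symbols in position $\sigma$ of the packets of a subfile form a $t_\ell$-item of rate $R_\ell/p$, since users can encode the packets they hold. Any $p$ of these items determine the subfile.

In round $\sigma$, give user $k$ the item in position $\sigma$ of the subfile indexed by $\mathcal A_{d_k}^\sigma\cup\mathcal B$. Each user then receives $p$ items of every subfile it needs from this family. A round involves at most $q$ distinct items, so by Lemma~\ref{lem:round} the $N_e!$ rounds add $gR_\ell\gamma_k(t_\ell)\mathbf 1\{k\le q\}$ to the rate of layer $k$. Summing over $\mathcal B$, $r$ and $\ell$ gives $\hat\rho_k$.
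\end{proof}

\begin{Remark}
Since $Q$ is increasing in each rate, Theorem~\ref{thm:sup} implies \cite[Theorem~2]{YHGE}, which has $\lceil N_e/r\rceil+1$ in the indicator. When $N<K$, we read $N_e$ for $K$ in the first binomial coefficient and in the range of $r$ in that statement; the printed sum would otherwise be empty.
\end{Remark}

\section{Coded Placement and Joint Encoding}\label{sec:piggy}

The following bound and its scheme are those of \cite[Theorem~3]{YHGE}, which builds on the piggyback coding of \cite{SWY}. We include a proof to make Corollary~\ref{cor:exact} self-contained.

\begin{Theorem}\label{thm:piggy}
Let $M\le\min\{R_{N-N_e+1},\dots,R_N\}$. Then $P^*(M)\le\sum_kP_k$, where $P_k=0$ for $k>N_e$, and for $k=N_e,\dots,1$,
\begin{equation}\label{eq:piggy}
P_k=\max\Big\{(2^{2\tilde\rho_k}-1)\Big(\nu_k+\sum_{j>k}P_j\Big),\;
(2^{2(\tilde\rho_k+M)}-1)\Big(\nu_{k+1}+\sum_{j>k}P_j\Big)\Big\}.
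\end{equation}
\end{Theorem}

\begin{proof}
User $k\le N_e$ stores the XOR of the first $nM$ bits of all the $\oW_{\mathcal S}$ with $|\mathcal S|=N-k+1$. This placement is invariant under relabeling the files. Numbering the files in order of first request, we may therefore assume that $d_k\le\min\{k,N_e\}$ for all $k$.

For $k\le N_e$, send $V_k$ in layer $k$. Its rate is $\lambda_k=\tilde\rho_k+M$, because $\lambda_k\ge R_{N-k+1}\ge M$. Use the powers \eqref{eq:piggy}, with an arbitrarily small constant added at each step of the recursion. By \eqref{eq:decode} and the second term of the maximum, user $k$ decodes all layers $j<k$. If $k\le N_e$, it then knows every subfile in its cached XOR except $\oW_{[k:N]}$, which belongs to $V_k$. Its cache thus reveals $nM$ bits of $V_k$, and by the first term it decodes the rest. User $k$ now has $V_j$ for all $j\le\min\{k,N_e\}$, and these contain $W_{d_k}$.
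\end{proof}

It is observed in \cite{YHGE} that this upper bound can equal $P_{LB}(M)$. Optimality did not follow there, because the scheme uses coded placement. Theorem~\ref{thm:lower} removes this obstacle.

\begin{Corollary}\label{cor:exact}
Let $M\le\min\{R_{N-N_e+1},\dots,R_N\}$. If the first term attains the maximum in \eqref{eq:piggy} for every $k\le N_e$, then $P^*(M)=P_{LB}(M)$. In particular, if $h_1^2<\dots<h_K^2$ and $R_{N-N_e+1},\dots,R_N>0$, this equality holds for all sufficiently small $M$.
\end{Corollary}

\begin{proof}
Under the first condition, solving \eqref{eq:piggy} gives $\sum_kP_k=Q(\tilde{\boldsymbol\rho})=P_{LB}(M)$, so Theorems~\ref{thm:lower} and~\ref{thm:piggy} match. Under the second, at $M=0$ the first term in \eqref{eq:piggy} exceeds the other by $(2^{2\lambda_k}-1)(\nu_k-\nu_{k+1})>0$, and both terms are continuous in $M$.
\end{proof}

\section{Conclusions}\label{sec:conc}

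The lower bound of \cite{YHGE} follows from one telescoping sum for a single demand vector, and it holds for every cache placement. It gives the exact memory-power function under the conditions of Corollary~\ref{cor:exact}. We do not claim that it is tight in general.

\appendices
\section{Proof of Proposition~\ref{prop:epi}}

For $\nu>\nu'=0$, the claim follows from $\hd(Y(\nu)|T)\ge\hd(Y(\nu)|X,T)=\frac n2\log(2\pi e\nu)$. For $\nu>\nu'>0$, we specialize Rioul's proof of the EPI \cite{Rioul}.

Let $a=\sqrt{\EP(\nu'|T)}$, $b=\sqrt{\nu-\nu'}$ and $c=\sqrt{a^2+b^2}$. Take standard Gaussian vectors $U,U'$, independent of each other and of $T$. The rotated pair
\begin{equation*}
G_1=(aU-bU')/c,\qquad G_2=(bU+aU')/c
\end{equation*}
has the same properties.

Given $T$, the vector $Y(\nu')$ is a finite Gaussian mixture and has a smooth positive density. Matching successive conditional quantiles yields a smooth map $F_T$ such that $F_T(G_1)$ has this density. Its $i$th coordinate depends only on the first $i$ arguments, and has a positive derivative in the $i$th. Let $D_i$ be this derivative at $G_1$. It is the ratio of a Gaussian density to a conditional density of the mixture. Both have logarithms of at most quadratic growth, so $\log D_i$ is integrable. A change of variables gives $\hd(Y(\nu')|T)=\hd(G_1)+\sum_i\mathbb E\log D_i$, that is,
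\begin{equation*}
\frac1n\sum_{i=1}^n\mathbb E\log D_i=\log a.
\end{equation*}

Given $T$, the vector $\widetilde Y=F_T(G_1)+bG_2$ has the law of $Y(\nu)$. For fixed $(T,U')$, it is a triangular function of $U$ with positive diagonal derivatives $(aD_i+b^2)/c$, and hence is injective. Therefore
\begin{equation*}
\hd(Y(\nu)|T)\ge\hd(\widetilde Y|T,U')
=\hd(U)+\sum_{i=1}^n\mathbb E\log\frac{aD_i+b^2}{c}
\ge\hd(U)+n\log\frac{a^2+b^2}{c},
\end{equation*}
where the last step is Jensen's inequality for the convex function $x\mapsto\log(a2^x+b^2)$. Thus $\EP(\nu|T)\ge c^2=\EP(\nu'|T)+\nu-\nu'$. \hfill$\square$

\end{document}
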